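# On strong integrality of the perfect matching polytope up to a polylogarithmic error

Claude

*Autonomous unpublished manuscript*

**Abstract** Perfect matching polytopes need not be box-totally dual integral, nor have the integer decomposition property. We prove that all of them have both properties up to a polylogarithmic additive error, in the following sense.

Let $P(G)$ be the perfect matching polytope of a simple graph on $n$ vertices. For every positive integer $k$, each point $x$ of $kP(G)$ is a convex combination of sums of $k$ perfect matchings, all of which differ from $x$ by $O(\log^7 n)$ on every edge. The bound does not depend on $k$. For rational data, such a sum that is at least as good as $x$ for a given linear objective can be found in polynomial time.

We also show that an error of $\Omega(\log n)$ is unavoidable in such a convex combination, even for planar graphs. As consequences of the upper bound, we obtain approximate min-max theorems for packing and covering with perfect matchings. We also deduce that every $d$-graph can be turned into a $d$-edge-colorable $d$-graph by changing each edge multiplicity by $O(\log^7 n)$.

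**Keywords** Perfect matching polytope · Box-totally dual integral polyhedron · Integer decomposition property · Discrepancy.

## 1 Introduction

This paper measures how far a perfect matching polytope can be from box-total dual integrality and from the integer decomposition property.

An integer polytope $P$ is *box-totally dual integral (box-TDI)* exactly when the intersection of any dilation $kP$, $k\in\mathbb Z_{>0}$, with any integer box is an integer polytope [4]. It has the *integer decomposition property* if, for each $k$, all integer points of $kP$ are sums of $k$ integer points of $P$. The two properties are especially useful together; see Kleer and Schäfer [14]. Suppose that we must choose $k$ integer points of $P$ of maximum total weight, subject to lower and upper bounds on their sum. When both properties hold, the linear relaxation of this problem is exact.

For perfect matchings of bipartite graphs, both properties follow from total unimodularity. Grappe, Lacroix, and Pisanu [10] studied nonbipartite graphs. They proved that a perfect matching polytope is box-TDI if and only if its affine hull is, and that it then has the integer decomposition property. Their results also show that this is a restrictive condition: a brick satisfies it only when it has no two disjoint odd cycles. Ding, Tan, and Zang [6] had earlier characterized box-TDI matching polytopes. These theorems leave open how much of the two properties survives in an arbitrary graph.

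General rounding methods give weak answers. Given $x\in kP(G)$, sampling $k$ perfect matchings independently yields an error of $O(\sqrt{k\log n})$ on each edge. Rounding the coefficients of a convex combination yields an error polynomial in $n$. We refer to Reis and Rothvoss [21] for refined approximate Carathéodory bounds. For general $0,1$ polytopes, a polynomial error is necessary, as simplices built from Hadamard matrices show.

The known exact statements are of a different nature. By the Goldberg–Seymour theorem [3], every $d$-graph decomposes into $d+1$ matchings, but these are not perfect. Seymour's generalized Berge–Fulkerson conjecture [23] asserts that twice any integer point of $dP(G)$ is a sum of $2d$ perfect matchings; see [2, 15] for recent progress on dense graphs. Neither statement addresses fractional points.

**Contributions.** Our main result holds for every simple graph $G$ on $n$ vertices and every $k$. Each $x\in kP(G)$ is a convex combination of sums of $k$ perfect matchings that lie within $\ell_\infty$-distance $O(\log^7 n)$ of $x$ (Theorem 14). Thus, in the optimization problem above, the value of the linear relaxation is attained or exceeded once the bounds are relaxed by $O(\log^7 n)$. The matchings remain perfect, their number remains $k$, and they can be found in polynomial time.

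Second, we show that no constant can replace this error. For a family of planar graphs, an error of $\Omega(\log n)$ is necessary, even if arbitrary integer points of $kP(G)$ are allowed in the convex combination (Theorem 15).

The upper bound rests on a criterion valid for all $0,1$ polytopes. As in [10], it involves only affine hulls, but now those of an entire chain of faces. We show that, for perfect matchings, a single system of blossoms describes all these affine hulls. This lets us translate a chain of faces into sequences of arc deletions in auxiliary digraphs.

**Outline.** Section 2 contains definitions and the results we use. Section 3 proves the rounding criterion. Section 4 concerns circulations under arc deletions. Section 5 applies both to perfect matchings and proves the main theorem. Section 6 gives the lower bound, and Section 7 the consequences.

## 2 Preliminaries

Graphs are simple, except for contracted graphs and $d$-graphs. Logarithms are in base 2. We identify a matching with its incidence vector, and $\chi^U$ denotes the incidence vector of a vertex set $U$. We write $E[U]$ for the set of edges with both ends in $U$, and $x(F)=\sum_{e\in F}x_e$. For $p\geqslant\mathbf 0$, let $\|x\|_p=\sum_e p_e|x_e|$, and let $\operatorname{dist}_p$ be the distance for this seminorm.

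### 2.1 Two gaps.

**Theorem 1 (Chervet et al. [4])** An integer polytope $P$ is box-TDI if and only if $kP\cap[\ell,u]$ is integer for all $k\in\mathbb Z_{>0}$ and all integer vectors $\ell,u$.

Let $P\subseteq\mathbb R^E$ be a $0,1$ polytope, and let $\Sigma_k(P)$ be the set of sums of $k$ vertices of $P$, with repetitions allowed. The *box gap* $\gamma(P)$ is the least integer $\rho\geqslant0$ such that
$$kP\cap[\ell,u]\ \subseteq\ \operatorname{conv}\big(kP\cap\mathbb Z^E\cap[\ell-\rho\mathbf 1,\,u+\rho\mathbf 1]\big)$$
for all $k,\ell,u$ as in Theorem 1. The *decomposition gap* $\Gamma(P)$ is defined in the same way, with $\Sigma_k(P)$ in place of $kP\cap\mathbb Z^E$.

Clearly $\gamma(P)\leqslant\Gamma(P)$. By Theorem 1, $\gamma(P)=0$ if and only if $P$ is box-TDI. Taking $\ell=u$ shows that $\Gamma(P)=0$ if and only if $P$ has, in addition, the integer decomposition property. In these terms, it is proved in [10] that $\gamma(P(G))=0$ implies $\Gamma(P(G))=0$.

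### 2.2 Matchings.

For a vertex set $U$ of odd size, let
$$s_U(x)=\tfrac12(|U|-1)-x(E[U]).$$
If $M$ is a matching with $s_U(M)=0$, exactly one vertex of $U$ is not covered by $M\cap E[U]$. We call it the *base* of $U$ in $M$.

**Theorem 2 (Edmonds [7], Cunningham and Marsh [5]; see [22, Chapter 25])** The matching polytope is described by $x\geqslant\mathbf 0$, $x(\delta(v))\leqslant1$ for each vertex $v$, and $s_U(x)\geqslant0$ for each odd set $U$. For every rational objective, the dual linear program has an optimal solution in which the odd sets with positive multiplier form a laminar family.

The perfect matching polytope $P(G)$ is the face on which all degree constraints are tight. On this face, $s_U(x)\geqslant0$ is equivalent to $x(\delta(U))\geqslant1$.

A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. Contracting the first ear of an odd ear decomposition gives the following.

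**Theorem 3 (Lovász [17])** A loopless factor-critical graph with more than one vertex has an odd cycle whose contraction is factor-critical.

## 3 When is a polytope close to being box-TDI?

Let $K$ be a positive integer. We call a $0,1$ polytope $P\subseteq\mathbb R^E$ *$K$-tame* if
$$\sum_{t=0}^{q-1}\operatorname{dist}_p(M_t,\operatorname{aff}F_{t+1})\leqslant K\,p(E)\tag{1}$$
for every chain $F_0\supseteq\dots\supseteq F_q$ of nonempty faces, every choice of vertices $M_t\in F_t$, and every $p\in\mathbb R^E_{\geqslant0}$. In this section, $R=2K\lceil\log(4|E|)\rceil$.

We modify the usual algorithmic proof of Carathéodory's theorem [11]. Each coefficient is rounded down. Its fractional part is put back into the current face, using nearest points of the affine hull of that face. Distances are measured with exponential weights, as in the multiplicative weights method [1].

**Lemma 4** Let $P$ be $K$-tame and $x\in kP$. There is a sum $z$ of $k$ vertices of the minimal face of $P$ containing $x/k$ such that $\|z-x\|_\infty\leqslant R$.

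*Proof* We maintain a number $\sigma>0$, a point $y\in\sigma P$, and a *load* $L_e$ for each $e\in E$. Initially, $\sigma=k$, $y=x$, and $L=\mathbf 0$. The *current face* is the minimal face containing $y/\sigma$. The *current weights* are $p_e=2^{\lfloor L_e/(2K)\rfloor}$.

At the start of round $t$, the number $\sigma$ is an integer. Let $F_t$ be the current face, choose a vertex $M_t$ of $F_t$, and let
$$\mu=\max\{\mu'\in[0,\sigma]: y-\mu'M_t\in(\sigma-\mu')P\}.$$
Output $\lfloor\mu\rfloor$ copies of $M_t$. If $\mu=\sigma$, then $y=\sigma M_t$ and we stop. Otherwise, replace $(y,\sigma)$ by $(y-\mu M_t,\sigma-\mu)$. By the maximality of $\mu$, the current face becomes a proper face of $F_t$.

Set $\theta=\mu-\lfloor\mu\rfloor$, and repeat the following *step* while $\theta>0$. Choose a point $m$ in the affine hull of the current face minimizing $\|M_t-m\|_p$. Then update
$$y\leftarrow y+\varepsilon m,\quad \sigma\leftarrow\sigma+\varepsilon,\quad\theta\leftarrow\theta-\varepsilon,\quad L_e\leftarrow L_e+\varepsilon|(M_t-m)_e|.$$
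Here $\varepsilon$ is as large as possible subject to three conditions: $\theta$ remains nonnegative, $y$ remains in $\sigma P$, and no load goes beyond the first multiple of $2K$ strictly above its value before the step.

Since $y/\sigma$ is in the relative interior of the current face, we have $\varepsilon>0$. A step never enlarges the current face. When $\theta$ reaches zero, $\sigma$ is again a positive integer, and the next round starts.

We now bound the loads. Interrupt the procedure after any step, and let $p^*$ be the weights at that moment. Append the current face to the faces $F_0,F_1,\dots$ defined so far. Weights only increase and faces only shrink, so each step of round $t$ satisfies
$$\|M_t-m\|_p\leqslant\operatorname{dist}_{p^*}(M_t,\operatorname{aff}F_{t+1}).$$
The values of $\varepsilon$ within a round sum to at most one. By the definition of the weights and by (1),
$$2K\sum_{e\in E}(p^*_e-1)\ \leqslant\ \sum_{\text{steps}}\varepsilon\|M_t-m\|_p\ \leqslant\ K\,p^*(E).$$
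Hence $p^*(E)\leqslant2|E|$, and every load is at most $R$.

Each step ends a round, shrinks the current face, or doubles a weight. There are at most $|E|+1$ rounds, so the procedure stops after $O(|E|\log(2|E|))$ steps. It outputs exactly $k$ vertices of $F_0$. Their sum $z$ satisfies $x-z=\sum_{\text{steps}}\varepsilon(M_t-m)$, and thus $|x_e-z_e|\leqslant L_e\leqslant R$. □

Because the rounding stays in the minimal face, it can also be made to respect an objective.

**Theorem 5** If $P$ is $K$-tame, then every $x\in kP$ is a convex combination of points $z\in\Sigma_k(P)$ with $\|z-x\|_\infty\leqslant2R$. In particular, $\Gamma(P)\leqslant2R$.

*Proof* By separation, it suffices to find, for each $w\in\mathbb R^E$, such a point $z$ with $w^\top z\geqslant w^\top x$. Let $x'$ maximize $w$ over
$$C=\{y\in kP:\|y-x\|_\infty\leqslant R\},$$
and let $z$ be given by Lemma 4 applied to $x'$. Then $\|z-x\|_\infty\leqslant2R$.

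For small $\eta>0$, consider $y=x'+\eta(x-z)$. It is the midpoint of $x'+2\eta(x-x')$ and $x'+2\eta(x'-z)$. The first of these points lies in $kP$ by convexity. So does the second, since $z$ belongs to the minimal face of $kP$ containing $x'$. Moreover,
$$\|y-x\|_\infty=\|(1-\eta)(x'-x)+\eta(x'-z)\|_\infty\leqslant R.$$
Thus $y\in C$, and the choice of $x'$ gives $w^\top(x-z)\leqslant0$. □

## 4 Circulations under arc deletions

In this section, we prove an analogue of (1) for circulations. Flows and circulations may take negative values. Paths, distances, and components ignore orientations. Throughout, $D_0\supseteq\dots\supseteq D_q$ are digraphs on a common node set.

The next lemma is a form of low-diameter decomposition under deletions; see for instance [8]. We prove the version we need by the region growing method of Leighton and Rao [16].

**Lemma 6** Suppose that $D_0$ has $m\geqslant2$ arcs and no isolated node. Let $L=\log(2m)$ and $I=\lceil\log m\rceil$. There are partitions $\Pi_{i,t}$ of the nodes, for $0\leqslant i\leqslant I$ and $0\leqslant t\leqslant q$, with the following properties.

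1. $\Pi_{0,t}$ consists of singletons, and $\Pi_{I,t}$ of the components of $D_t$.
2. $\Pi_{i,t}$ refines $\Pi_{i+1,t}$ and $\Pi_{i,t-1}$, whenever these are defined.
3. Two nodes in one part of $\Pi_{i,t}$ are at distance at most $2^i$ in $D_t$.
4. Let $X_i$ be the set of arcs that, for some $t$, belong to $D_t$ and join different parts of $\Pi_{i,t}$. Then $|X_i|\leqslant8mL^2/2^i$.

*Proof* We first treat each $i$ separately. We ignore refinement between different values of $i$ and obtain $|X_i|\leqslant4mL^2/2^i$. For $i=I$, take the components. For $i<I$ with $2^i\leqslant2L$, take singletons.

For the remaining values of $i$, let $\eta=2L/2^i<1$. Let $\operatorname{vol}(Y)$ be the sum of the degrees in $D_0$ of the nodes of $Y$. Start with a single part, and refine the partition for $t=0,\dots,q$ in turn, as follows.

Suppose that a part $Y$ has two nodes at distance more than $2^i$ in $D_t$. The balls of radius $2^{i-1}$ around them are disjoint. Hence, for one of the two nodes, the sets $Y_j$ of nodes of $Y$ within distance $j$ of it satisfy $\operatorname{vol}(Y_j)\leqslant\operatorname{vol}(Y)/2$ for all $j\leqslant2^{i-1}$. Volumes lie between $1$ and $2m$, so some $j<2^{i-1}$ satisfies
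$$\operatorname{vol}(Y_{j+1})\leqslant2^{\eta}\operatorname{vol}(Y_j)\leqslant(1+\eta)\operatorname{vol}(Y_j).$$
Split $Y_j$ off from $Y$. Each arc of $D_t$ separated by this split has an end in $Y_{j+1}\setminus Y_j$, so there are at most $\eta\operatorname{vol}(Y_j)$ of them. Repeat until Property 3 holds, and call the result $\Pi_{i,t}$.

A node is split off at most $L$ times overall, since the volume of its part is at least halved each time. Every arc of $X_i$ is present when its ends are first separated. Therefore $|X_i|\leqslant\eta\cdot2mL=4mL^2/2^i$.

Finally, replace $\Pi_{i,t}$ by the common refinement of $\Pi_{i,t},\dots,\Pi_{I,t}$. Summing a geometric series gives Property 4. □

The following theorem is related to low-congestion cycle covers [20]. Here, arbitrarily many arcs may be deleted at once, and their flow must be rerouted through the arcs that remain.

**Theorem 7** Suppose that $D_0$ has at most $m$ arcs, where $m\geqslant2$, with lengths $\lambda\geqslant\mathbf 0$ of total $\lambda(D_0)$. For $t<q$, let $f_t$ be a circulation of $D_t$ with $\|f_t\|_\infty\leqslant1$. Then there are circulations $g_t$ of $D_{t+1}$ such that
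$$\sum_{t<q}\|f_t-g_t\|_\lambda=O(\log^4m)\,\lambda(D_0).$$

*Proof* If $\lambda=\mathbf 0$, there is nothing to prove. Otherwise, scale so that $\lambda(D_0)=m$, and replace each arc $e$ by a directed path of $\lfloor\lambda_e\rfloor+1$ arcs of length one. This preserves circulations, does not decrease their norms, and gives at most $2m$ arcs. It therefore suffices to prove a bound of $O(m\log^4m)$ for unit lengths, in the setting of Lemma 6.

Let $f'_t$ be the restriction of $f_t$ to $D_{t+1}$, and let $\beta_t(v)$ be its net inflow at node $v$. Each arc is deleted at most once, so $\sum_t\|f_t-f'_t\|_1\leqslant m$.

Choose a representative node in every part of every partition. For each $i<I$ and each $Y\in\Pi_{i,t+1}$, send $\beta_t(Y)$ units along a shortest path of $D_{t+1}$ from the representative of the part of $\Pi_{i+1,t+1}$ containing $Y$ to the representative of $Y$. Let $h_t$ be the sum of these flows. Since $\beta_t$ sums to zero on each component of $D_{t+1}$, the net inflows of $h_t$ telescope to $\beta_t$. Thus $g_t=f'_t-h_t$ is a circulation of $D_{t+1}$, and
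$$\|h_t\|_1\leqslant\sum_{i<I}2^{i+1}\sum_{Y\in\Pi_{i,t+1}}|\beta_t(Y)|.\tag{2}$$

Fix $i$. Inside each part of $\Pi_{i,t}$, choose a part of $\Pi_{i,t+1}$ with the most nodes, and call the other ones *small*. By the triangle inequality,
$$\sum_{Y\in\Pi_{i,t+1}}|\beta_t(Y)|\leqslant\sum_{Y\in\Pi_{i,t}}|\beta_t(Y)|+2\sum_{Y\text{ small}}|\beta_t(Y)|.$$

Let $Y\in\Pi_{i,t}$. Since $f_t$ is a circulation, $|\beta_t(Y)|$ is at most the number of arcs of $D_t\setminus D_{t+1}$ with exactly one end in $Y$. These arcs lie in $X_i$, and each is counted at most twice over all $t$ and $Y$.

If $Y$ is small, $|\beta_t(Y)|$ is at most the number of arcs of $D_{t+1}$ with exactly one end in $Y$. These arcs also lie in $X_i$. A node belongs to a small part for at most $L$ values of $t$. Consequently,
$$\sum_{t<q}\ \sum_{Y\in\Pi_{i,t+1}}|\beta_t(Y)|\leqslant(2+4L)|X_i|.$$
With (2) and Property 4, this gives $\sum_t\|h_t\|_1=O(mL^4)$. □

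## 5 Chains of faces of the perfect matching polytope

Let $G=(V,E)$ be a graph on $n$ vertices with a perfect matching. Add a new vertex $r$, and let $\overline E$ be the edge set of the complete graph on $W=V\cup\{r\}$. Until Theorem 13, we work in this complete graph.

For $x\in\mathbb R^{\overline E}$, let $\partial x=(x(\delta(v)))_{v\in W}$. Define
$$\mathbb A=\{x:\partial x=\chi^V\},\qquad\overline P=\{x\in\mathbb A:x\geqslant\mathbf 0,\ s_U(x)\geqslant0\text{ for all odd }U\subseteq W\}.$$
By Theorem 2, the vertices of $\overline P$ are the matchings that miss only $r$. After padding with zeros, $P(G)$ is a face of $\overline P$.

### 5.1 One blossom system for a whole chain.

A *blossom system* is a laminar family $\mathcal B$ of odd subsets of $W$, called *blossoms*, which contains $W$ and all singletons and carries the following data. The *children* of a nonsingleton blossom $B$, that is, the maximal blossoms properly contained in $B$, are ordered cyclically as $B_0,\dots,B_{2l}$. For each $i$ modulo $2l+1$, a *cycle edge* $e_i=v'_iv_{i+1}$ is given, where $v_i,v'_i\in B_i$ may coincide. We denote by $S$ the set of all cycle edges of all blossoms.

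For $a\in B$, we define recursively a matching $N^B_a$ covering $B\setminus\{a\}$. It is empty if $B$ is a singleton. If $a\in B_i$, it consists of $N_a^{B_i}$, the edges $e_{i+1},e_{i+3},\dots,e_{i+2l-1}$, and the matching $N^{B_j}_b$ for each $j\neq i$, where $b$ is the vertex of $B_j$ covered by these edges. Let $N_a=N^W_a$. The construction gives the following.

- $N_a\subseteq S$, and $N_a$ contains exactly $l$ cycle edges of each blossom with $2l+1$ children.
- For each blossom $B$, we have $s_B(N_a)=0$ and $N_a\cap E[B]=N^B_b$, where $b$ is the base of $B$ in $N_a$.
- If $a,b\in B$, then $N_a$ and $N_b$ agree outside $E[B]$.

The next lemma restates the known structure of optimal dual solutions in factor-critical graphs; see Gabow [9]. We include a proof.

**Lemma 8** For every rational affine function $g$ on $\mathbb A$, there are a blossom system $\mathcal B$ and coefficients $c_e,c_B\geqslant0$ such that
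$$g(x)=g(N_r)+\sum_{e\notin S}c_ex_e+\sum_{B\in\mathcal B}c_Bs_B(x)\qquad\text{for all }x\in\mathbb A.$$

*Proof* We may assume that $g(x)=w^\top x$. Let $\mu_a$ be the minimum $w$-weight of a matching that misses only $a$. Set $\hat w_{ab}=C-w_{ab}-\mu_a-\mu_b$, with $C$ so large that every matching of maximum $\hat w$-weight misses only one vertex. A matching $N$ missing only $a$ has $\hat w$-weight $C'-(w^\top N-\mu_a)$, where $C'$ does not depend on $N$ or $a$. Hence every vertex is missed by some optimal matching.

Take an optimal dual solution for $\hat w$ as in Theorem 2. By complementary slackness, its vertex multipliers are zero. Let $c_U$ be its odd set multipliers. Let $\mathcal L$ consist of the sets with $c_U>0$, the set $W$, and the singletons. Put $c_e=\sum_{U:\,e\in E[U]}c_U-\hat w_e\geqslant0$. Since $(w+\hat w)^\top x$ is constant on $\mathbb A$, the function $g$ differs by a constant from $\sum_ec_ex_e+\sum_Uc_Us_U(x)$.

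Every optimal matching uses only edges with $c_e=0$, and satisfies $s_U=0$ for all $U\in\mathcal L$. For a nonsingleton $B\in\mathcal L$, consider the graph on $B$ formed by the edges with $c_e=0$, and contract the children of $B$ in $\mathcal L$. This graph is factor-critical, because an optimal matching missing a vertex of one child matches the other children in pairs.

Apply Theorem 3 repeatedly to each of these graphs, and add to $\mathcal L$ the sets that get contracted, with coefficient zero. This gives a blossom system whose cycle edges have $c_e=0$. Evaluating at $N_r$ identifies the constant. □

**Lemma 9** Let $F_0\supseteq\dots\supseteq F_q$ be nonempty faces of $\overline P$. There are a blossom system $\mathcal B$, edge sets $E_0\supseteq\dots\supseteq E_q\supseteq S$, and families $\mathcal B_0\subseteq\dots\subseteq\mathcal B_q\subseteq\mathcal B$ containing $W$ and all singletons, such that for every $t$,
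$$\operatorname{aff}F_t=\{x\in\mathbb A:\operatorname{supp}x\subseteq E_t,\ s_B(x)=0\text{ for all }B\in\mathcal B_t\}.$$

*Proof* Let $g_1\geqslant0,\dots,g_d\geqslant0$ be the defining inequalities of $\overline P$ that are tight on $F_q$. Order them so that, for each $t$, those tight on $F_t$ are the first $d_t$. Then
$$\operatorname{aff}F_t=\{x\in\mathbb A:g_1(x)=\dots=g_{d_t}(x)=0\}.$$

For $\varepsilon=1,\frac12,\frac13,\dots$, apply Lemma 8 to $g^\varepsilon=\sum_i\varepsilon^ig_i$. The representation shows that $N_r$ minimizes $g^\varepsilon$ over $\overline P$, so $g^\varepsilon(N_r)=0$. By Carathéodory's theorem for cones, $g^\varepsilon$ is a nonnegative combination of linearly independent functions $h_j$ on $\mathbb A$, each of the form $x_e$ with $e\notin S$ or $s_B$ with $B\in\mathcal B$.

There are finitely many choices of $\mathcal B$ and $(h_j)$. Fix one that occurs for infinitely many $\varepsilon$. Since Vandermonde matrices are nonsingular, each $g_i$ lies in the span of the $h_j$, say $g_i=\sum_jc_{ij}h_j$. For each $j$, we have $\sum_i\varepsilon^ic_{ij}\geqslant0$ for arbitrarily small $\varepsilon>0$. Hence the first nonzero term of $c_{1j},c_{2j},\dots$, if any, is positive.

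Let $J_i=\{j:c_{i'j}\neq0\text{ for some }i'\leqslant i\}$, and let $x\in F_t$. We show by induction on $i\leqslant d_t$ that $h_j(x)=0$ for all $j\in J_i$. By the induction hypothesis,
$$0=g_i(x)=\sum_{j\in J_i\setminus J_{i-1}}c_{ij}h_j(x).$$
In this sum, $c_{ij}>0$ and $h_j(x)\geqslant0$, so all terms vanish.

Conversely, if $x\in\mathbb A$ and $h_j(x)=0$ for all $j\in J_{d_t}$, then $g_i(x)=0$ for all $i\leqslant d_t$. Thus the equations $h_j=0$, $j\in J_{d_t}$, define $\operatorname{aff}F_t$ within $\mathbb A$. They determine $E_t$ and $\mathcal B_t$. We may add $W$ and the singletons to $\mathcal B_t$, since their functions $s_B$ vanish on $\mathbb A$. □

From now on, fix a chain of faces, the objects given by Lemma 9, and weights $p\in\mathbb R^{\overline E}_{\geqslant0}$. Define
$$Z_t=\{\alpha\in\mathbb R^{\overline E}:\operatorname{supp}\alpha\subseteq E_t,\ \alpha(E[B])=0\text{ for all }B\in\mathcal B_t\}.$$
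Then $Z_0\supseteq\dots\supseteq Z_q$, and $\operatorname{aff}F_t=N_r+(Z_t\cap\ker\partial)$.

The vectors of $Z_t$ need not satisfy the degree equations. These are restored by the linear map
$$Q\alpha=\alpha+\sum_{a\in W}(\partial\alpha)_aN_a.$$
Indeed, let $\alpha\in Z_t$. The entries of $\partial\alpha$ sum to $2\alpha(E[W])=0$. Hence the added term lies in $Z_q$, and its image under $\partial$ is $-\partial\alpha$. Thus $Q$ maps $Z_t$ into $Z_t\cap\ker\partial$. It also fixes $\ker\partial$. Therefore, for every $M\in\mathbb A$ and every $\alpha$,
$$M-N_r-\alpha\in Z_{t+1}\quad\Longrightarrow\quad M-Q\alpha\in\operatorname{aff}F_{t+1}.\tag{3}$$

### 5.2 A short spanning tree.

We use the heavy path decomposition of Sleator and Tarjan [24]. Rotate the numbering of the children of each blossom so that $B_0$ is a largest one. Call $B_0$ *heavy* and the other children *light*.

A *heavy path* is a maximal sequence of blossoms in which each one after the first is the heavy child of its predecessor. Its first member is its *top*, and its last member is a singleton. The heavy paths partition $\mathcal B$. A vertex lies in at most $\log|W|$ light blossoms, and hence in at most $1+\log|W|$ tops.

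For each blossom with children $B_0,\dots,B_{2l}$ and each $i=1,\dots,2l$, create a *link* $v'_{i-1}v_{i+1}$. Let $T$ be the graph on $W$ formed by all links. Give each link $ab$ the length $\lambda_{ab}=\|N_a-N_b\|_p$.

**Lemma 10** The following statements hold.

1. $T[B]$ is a tree for every blossom $B$.
2. $\lambda(T)\leqslant(2+\log|W|)\,p(\overline E)$.
3. Let $A'\subsetneq A$ be blossoms on one heavy path, let $a\in A$, and let $a'$ be the base of $A'$ in $N_a$. Then the path of $T[A]$ from $a$ to $a'$ uses no link of $T[A']$.

*Proof* The links created for $B$ join its children along two paths. The first is $B_0,B_2,\dots,B_{2l}$, and it meets $B_0$ at $v'_0$. The second is $B_1,B_3,\dots,B_{2l-1},B_0$, and it meets $B_0$ at $v_0$. Statement 1 follows by induction.

Consider the link $ab=v'_{i-1}v_{i+1}$. The matchings $N_a$ and $N_b$ agree outside $E[B]$. They use the same cycle edges of $B$, except that $N_a$ uses $e_i$ whereas $N_b$ uses $e_{i-1}$. Every child other than $B_i$ has the same base in both. Thus $N_a-N_b$ is supported on $E[B_i]\cup\{e_{i-1},e_i\}$. Since $B_i$ is light and determines the link, each edge lies in at most $2+\log|W|$ of these supports. This proves Statement 2.

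For Statement 3, suppose first that $A'$ is the heavy child $B_0$ of $A$, and let $a\in B_i$. If $i=0$, then $a'=a$. If $i$ is even and positive, then $e_0\in N_a$, so $a'=v'_0$. If $i$ is odd, then $e_{2l}\in N_a$, so $a'=v_0$. In each case, the path from $a$ to $a'$ meets $B_0$ only at $a'$. Since $N_a$ and $N_{a'}$ agree on $E[B_0]$, the general case follows by concatenating such paths. □

### 5.3 From perfect matchings to circulations.

Let $\mathcal H$ be a heavy path with top $X$. The digraph $D^{\mathcal H}_t$ has two nodes $a^+$ and $a^-$ for each $a\in X$, and two kinds of arcs.

The *link arcs* form a copy of $T[X]$ on the negative nodes, and a copy of $T[U]$ on the positive nodes for each light child $U$ of a member of $\mathcal H$. They keep their lengths and have arbitrary orientations, independent of $t$.

For distinct $a,b\in X$ with $ab\in E_t$, there is a *cross arc* $(a^+,b^-)$ of length $p_{ab}$ whenever:

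- (i) every member of $\mathcal B_t\cap\mathcal H$ that contains $a$ also contains $b$;
- (ii) no member of $\mathcal B_t\setminus\mathcal H$ contained in $X$ contains both $a$ and $b$.

Note that $D^{\mathcal H}_0\supseteq\dots\supseteq D^{\mathcal H}_q$. For a flow $f$, define $\alpha(f)\in\mathbb R^{\overline E}$ by
$$\alpha(f)_{ab}=f(a^+,b^-)+f(b^+,a^-),$$
where absent arcs count as zero.

**Lemma 11** If $f$ is a circulation of $D^{\mathcal H}_t$, then $\alpha(f)\in Z_t$ and $\|Q\alpha(f)\|_p\leqslant\|f\|_\lambda$.

*Proof* The support of $\alpha(f)$ lies in $E_t$. Let $B\in\mathcal B_t$, and suppose first that $B\in\mathcal H$ or $B\supseteq X$. By (i), $\alpha(f)(E[B])$ is the total flow on the cross arcs leaving $\{a^+:a\in B\cap X\}$. No other arc leaves or enters this node set, so the total is zero. In all other cases, $B$ is disjoint from $X$ or falls under (ii), and $\alpha(f)$ vanishes on $E[B]$. Hence $\alpha(f)\in Z_t$.

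The entry $(\partial\alpha(f))_a$ is the flow leaving $a^+$ on cross arcs plus the flow entering $a^-$ on cross arcs. By flow conservation, $\partial\alpha(f)$ is a sum of one term $\pm f(e)(\chi^{\{a\}}-\chi^{\{b\}})$ for each link arc $e$, where $ab$ is the link that $e$ copies. Thus $Q\alpha(f)-\alpha(f)$ is the sum of the corresponding vectors $\pm f(e)(N_a-N_b)$. The triangle inequality completes the proof. □

Conversely, each vertex of $F_t$ can be encoded by bounded circulations, up to a vector of $Z_q$.

**Lemma 12** For every vertex $M$ of $F_t$, there are circulations $f^{\mathcal H}$ of $D^{\mathcal H}_t$, one for each heavy path, such that $\|f^{\mathcal H}\|_\infty\leqslant3$ and
$$M-N_r-\sum_{\mathcal H}\alpha(f^{\mathcal H})\in Z_q.$$

*Proof* For $A\in\mathcal B_t$, let $b(A)$ be the base of $A$ in $M$. If $A$ is not a singleton, call the maximal members of $\mathcal B_t$ properly contained in $A$ its *pieces*. Let $C_A$ be the set of edges that join two different pieces of $A$. The sets $C_A$ partition $\overline E$. Let $d^A$ be the restriction of $M-N_{b(A)}$ to $C_A$.

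*Step 1.* We show that $M-N_r-\sum_Ad^A\in Z_q$. The vector $M-\sum_Ad^A$ agrees with $N_{b(A)}$ on each $C_A$, so it is supported on $S$. All cycle edges of a given blossom lie in a single set $C_A$. Hence this vector and $N_r$ have the same sum on the cycle edges of each blossom. For $B\in\mathcal B$, the set $S\cap E[B]$ consists of the cycle edges of the blossoms contained in $B$. The claim follows.

It remains to find, for each $\mathcal H$, a circulation $f$ with $\|f\|_\infty\leqslant3$ whose image $\alpha(f)$ is the sum of the $d^A$ with $A\in\mathcal H$. Let $A_0\supsetneq\dots\supsetneq A_s$ be the members of $\mathcal B_t\cap\mathcal H$. Then $A_s$ is a singleton, and $A_j$ is the only piece of $A_{j-1}$ on $\mathcal H$. We call the other pieces of $A_0,\dots,A_{s-1}$ *side pieces*. They are pairwise disjoint, and each lies in a light child of a member of $\mathcal H$.

*Step 2.* We define $f$ on the cross arcs. Let $A=A_{j-1}$. Both $M\cap C_A$ and $N_{b(A)}\cap C_A$ match in pairs all the pieces of $A$ except the one containing $b(A)$. After the pieces are contracted, the support of $d^A$ is therefore a disjoint union of even cycles, possibly of length two.

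Label the pieces positive or negative so that the labels alternate along these cycles and $A_j$ is negative. For each edge $ab$ in the support of $d^A$, with $a$ in a positive piece, set $f(a^+,b^-)=d^A_{ab}$.

This arc exists. Indeed, $ab\in M\cup S\subseteq E_t$. Condition (i) holds because $a\in A\setminus A_j$ and $b\in A$. Condition (ii) holds because $A$ is the smallest member of $\mathcal B_t$ containing both $a$ and $b$. All other cross arcs get value zero. Now $\alpha(f)$ has the required value.

*Step 3.* We restore flow conservation using link arcs. For a piece $U$ of $A$, let $b'(U)$ be its base in $N_{b(A)}$. The restriction of $\partial d^A$ to $U$ is $\chi^{\{b(U)\}}-\chi^{\{b'(U)\}}$.

If $U$ is a side piece, balance this term by a unit flow along a path in the positive or negative copy of $T[U]$, according to the label of $U$. These paths are pairwise disjoint.

The remaining imbalance lies on the negative nodes and equals
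$$\sum_{j=1}^s\big(\chi^{\{b(A_j)\}}-\chi^{\{b'(A_j)\}}\big)=\big(\chi^{\{b(A_s)\}}-\chi^{\{b(A_0)\}}\big)+\sum_{j=1}^s\big(\chi^{\{b(A_{j-1})\}}-\chi^{\{b'(A_j)\}}\big).$$
Balance each term on the right by a unit flow along a path in the negative copy of $T[X]$. By Statement 3 of Lemma 10, the path between $b(A_{j-1})$ and $b'(A_j)$ lies in $T[A_{j-1}]$ and uses no link of $T[A_j]$. Hence these $s$ paths share no link. Altogether, each link arc lies on at most three of the paths used. □

### 5.4 The main theorem.

**Theorem 13** The perfect matching polytope of a graph on $n$ vertices is $K$-tame for some $K=O(\log^6n)$.

*Proof* View the given chain as a chain of faces of $\overline P$, and extend $p$ by zeros. For each vertex $M_t$, take the circulations $f_t^{\mathcal H}$ of Lemma 12. Each $D^{\mathcal H}_0$ has $O(n^2)$ arcs. By Theorem 7, applied to the circulations $f_t^{\mathcal H}/3$, there are circulations $g^{\mathcal H}_t$ of $D^{\mathcal H}_{t+1}$ with
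$$\sum_t\|f^{\mathcal H}_t-g^{\mathcal H}_t\|_\lambda=O(\log^4n)\,\lambda(D^{\mathcal H}_0).$$

Let $\alpha_t=\sum_{\mathcal H}\alpha(f^{\mathcal H}_t-g^{\mathcal H}_t)$. By Lemmas 11 and 12, $M_t-N_r-\alpha_t\in Z_{t+1}$. Then (3) and Lemma 11 give
$$\sum_t\operatorname{dist}_p(M_t,\operatorname{aff}F_{t+1})\leqslant\sum_t\|Q\alpha_t\|_p=O(\log^4n)\sum_{\mathcal H}\lambda(D^{\mathcal H}_0).$$

If $\mathcal H$ has top $X$, then $\lambda(D^{\mathcal H}_0)\leqslant2p(E[X])+2\lambda(T[X])$. Each vertex lies in at most $1+\log|W|$ tops. By Statement 2 of Lemma 10, we get $\sum_{\mathcal H}\lambda(D^{\mathcal H}_0)=O(\log^2n)\,p(E)$. □

**Theorem 14** There are integers $\rho_n=O(\log^7n)$ such that the following holds. Let $G=(V,E)$ be a simple graph on $n$ vertices with a perfect matching, let $k\in\mathbb Z_{>0}$, and let $x\in kP(G)$. Then $x$ is a convex combination of vectors $z$ that are sums of $k$ perfect matchings of $G$ and satisfy $\|z-x\|_\infty\leqslant\rho_n$. In particular,
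$$\gamma(P(G))\leqslant\Gamma(P(G))\leqslant\rho_n.$$
Moreover, given $k$ in binary and rational $x$ and $w$, one can find in polynomial time such a vector $z$ with $w^\top z\geqslant w^\top x$, as a list of at most $|E|+1$ perfect matchings with multiplicities.

*Proof* The first part follows from Theorems 5 and 13.

For the second part, we follow the proofs of Lemma 4 and Theorem 5, which use at most $|E|+1$ rounds and polynomially many steps. One can separate over $P(G)$ in polynomial time [19]. By [11], one can therefore compute in polynomial time the point $x'$, a vertex and the affine hull of the current face, and the numbers $\mu$ and $\varepsilon$.

It remains to bound the size of the numbers. Each point $m$ solves a linear program defined by a face of $P(G)$ and by integer weights at most $2|E|$. It can thus be chosen with encoding length polynomial in $n$. Each $\mu$ or $\varepsilon$ is determined by one linear equation in the current values of $y,\sigma,\theta,L$, whose coefficients have encoding length polynomial in $n$. Hence each update multiplies the common denominator of these values by an integer with polynomially many bits. □

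## 6 A logarithmic error is necessary

We now show that the box gap is unbounded. The construction forces errors to add up along a path in a binary tree, in the spirit of recursive discrepancy lower bounds such as [18].

**Theorem 15** For every $h\geqslant1$, there is a planar graph $G_h$ on $2^{h+2}-2$ vertices with $\gamma(P(G_h))\geqslant(h-3)/4$.

*Proof* Let $N=2^{h+1}-1$. For $1\leqslant c\leqslant N$, let $2^j$ be the largest power of two dividing $c$, and put
$$l_c=c-2^j+1,\qquad r_c=c+2^j-1,\qquad I_c=\{l_c,\dots,r_c\}.$$
If $c$ is even, its *children* are $c^-=c-2^{j-1}$ and $c^+=c+2^{j-1}$, and $I_c$ is the disjoint union of $I_{c^-}$, $\{c\}$, and $I_{c^+}$. This defines a complete binary tree of height $h$ with root $2^h$.

Start from a ladder with *rails* $a_1\dots a_N$ and $b_1\dots b_N$ and *rungs* $a_ib_i$. For each even $c$, add the two *chords* $a_{c-1}a_{c+1}$ and $b_{l_c}b_{r_c}$. The chords of each rail can be drawn without crossings on its outer side, so the resulting graph $G_h$ is planar.

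Let $M_v$ be the unique perfect matching consisting of the rung $a_vb_v$, the two chords associated with $v$ if $v$ is even, and edges of the rails. Let $F$ be the face of $P(G_h)$ on which $x(\delta(U))=1$ whenever $U$ is the copy of some $I_c$ on either rail. We claim that the vertices of $F$ are $M_1,\dots,M_N$.

Consider $M_v$ and a copy $U$ of $I_c$. If $v\in I_c$, then no chord of $M_v$ leaves $U$, and the portions of the rail on both sides of $U$ have even size. Thus only the rung leaves $U$. If $v\notin I_c$, an edge of $M_v$ can leave $U$ only at an end of the interval. By parity, exactly one does. Hence $M_v\in F$.

Conversely, a perfect matching in $F$ has exactly one rung, by the constraint for the root. For even $c$, the copies of $I_{c^-}$, $\{c\}$, and $I_{c^+}$ on a rail are joined by exactly one edge per pair. So the base of the copy of $I_c$ determines which of these three edges is used, and hence the bases of the three parts. By induction, the rung determines the matching. This proves the claim.

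For even $c$, let $\varphi_c(x)=x(b_cb_{c+1})-x(a_ca_{c+1})$. The matching $M_v$ contains $a_ca_{c+1}$ exactly when $c>v$. It contains $b_cb_{c+1}$ exactly when $l_v<c<v$ or $c>r_v$. Therefore
$$\varphi_c(M_v)=\begin{cases}1&\text{if }l_v<c<v,\\-1&\text{if }v<c<r_v,\\0&\text{otherwise.}\end{cases}\tag{4}$$

Let $k=2^h-1$ and $x=\frac12\sum_{v=2}^NM_v\in kF$. Let $z$ be any integer point of $kF$. Then $z-x=\sum_v\varepsilon_vM_v$, where $\varepsilon_v$ is the value of $z-x$ on the rung $a_vb_v$. In particular, $|\varepsilon_v|\geqslant\frac12$ for all $v\geqslant2$.

By (4), $\varphi_c(z-x)=0$ when $c$ is the root. Whenever the children of $c$ are even, (4) also gives
$$\varphi_{c^-}(z-x)=\varphi_c(z-x)+\varepsilon_c,\qquad\varphi_{c^+}(z-x)=\varphi_c(z-x)-\varepsilon_c.$$
Starting from the root, move $h-1$ times to the child with the larger value. We reach an even $c$ with $\varphi_c(z-x)\geqslant(h-1)/2$. Thus $\|z-x\|_\infty\geqslant(h-1)/4$.

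Finally, apply the definition of $\gamma=\gamma(P(G_h))$ to the box $[\lfloor x\rfloor,\lceil x\rceil]$. As $x$ is half-integral, it is a convex combination of integer points of $kP(G_h)$ within distance $\gamma+\frac12$ of $x$. These points lie in the face $kF$. Hence $\gamma+\frac12\geqslant(h-1)/4$. □

## 7 Packing, covering, and edge-coloring

Throughout this section, $\rho_n=O(\log^7n)$ is as in Theorem 14. Dividing by $k$ in that theorem gives an approximate Carathéodory theorem. Its dependence on $1/\varepsilon$ is linear, whereas sampling gives a quadratic dependence.

**Corollary 16** Let $G$ be a graph on $n$ vertices, $x\in P(G)$, and $\varepsilon>0$. For every positive integer $k\geqslant\rho_n/\varepsilon$, some average of $k$ perfect matchings is within $\ell_\infty$-distance $\varepsilon$ of $x$.

For $c\in\mathbb Z^E_{\geqslant0}$, let $\nu(c)$ be the maximum size of a list of perfect matchings that uses each edge $e$ at most $c_e$ times. Let $\tau(c)$ be the minimum size of a list that uses each edge $e$ at least $c_e$ times. Let $\nu^*(c)$ and $\tau^*(c)$ be the values of the linear relaxations. Computing $\nu$ or $\tau$ is NP-hard, already for cubic graphs and $c=\mathbf 1$ [13].

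**Corollary 17** Let $G$ be a graph on $n\geqslant2$ vertices that has a perfect matching and in which every edge lies in one. Then, for every $c\in\mathbb Z^E_{\geqslant0}$,
$$\nu(c)\leqslant\lfloor\nu^*(c)\rfloor\leqslant\nu(c+\rho_n\mathbf 1)\qquad\text{and}\qquad\lceil\tau^*(c)\rceil\leqslant\tau(c)\leqslant\lceil\tau^*(c+\rho_n\mathbf 1)\rceil.$$

*Proof* The first inequality of each pair is immediate. For the others, scale an optimal fractional packing for $c$ down, or an optimal fractional covering for $c+\rho_n\mathbf 1$ up, until its total weight is an integer $k$. If $k>0$, apply Theorem 14. □

A *$d$-graph* is a loopless $d$-regular multigraph in which $|\delta(U)|\geqslant d$ for every odd set $U$. Its vector of edge multiplicities lies in $dP(G)$, where $G$ is its underlying simple graph. Grappe et al. [10] proved that a matching covered $d$-graph is $d$-edge-colorable when none of its bricks has two disjoint odd cycles. Theorem 14 gives the following for all $d$-graphs.

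**Corollary 18** For every $d$-graph $H$ on $n$ vertices, there is a $d$-edge-colorable $d$-graph $H'$ on the same vertices such that each pair of vertices has multiplicities in $H$ and $H'$ differing by at most $\rho_n$. Pairs that are nonadjacent in $H$ remain nonadjacent in $H'$.

The point of Corollary 18 is that the error depends neither on $d$ nor on the multiplicities. When the multiplicities are bounded, sampling already gives an error of $O(\log n)$. The corollary does not imply the generalized Berge–Fulkerson conjecture.

The conclusion of Theorem 14 passes to coordinate projections, and hence to other classical polytopes.

**Corollary 19** Let $G$ be a graph on $n$ vertices. Let $P$ be the convex hull of its matchings, of its $f$-factors, or of its $T$-joins, and suppose that $P$ is nonempty. Then $\Gamma(P)=O(\log^7n)$.

*Proof* By standard reductions [22], $P$ is a coordinate projection of the perfect matching polytope of a graph with $O(n^2)$ vertices. For matchings, take two copies of $G$ and join corresponding vertices. For the other two cases, first split each vertex $v$ into $\deg(v)$ vertices, one per incident edge. For $f$-factors, join these completely to $\deg(v)-f(v)$ new vertices. For $T$-joins, make them a clique, with one more vertex if needed so that the clique is odd exactly when $v\in T$. Now lift a point of $kP$, apply Theorem 14, and project. □

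## Further questions

Theorems 14 and 15 place the worst values of both gaps between $\Omega(\log n)$ and $O(\log^7n)$. We have not optimized the exponent. *Is the decomposition gap of every perfect matching polytope $O(\log n)$?*

The lower bound uses the fact that a convex combination must stay in the minimal face of $x$. It does not bound from below the distance to the nearest integer point of the whole dilation. *Is every point of $kP(G)$ within constant $\ell_\infty$-distance of a sum of $k$ perfect matchings?*

Finally, our rounding controls the error on individual edges. Haqi and Oveis Gharan [12] study a related problem, in which a single perfect matching must be small on all cuts. *For which families of cuts can the error in Theorem 14 be controlled as well?*
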